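# Near-optimal instance-based noise for subgraph counts: $k$-triangles are the exception

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask for which patterns $H$ the number of copies of $H$ in a graph can be released, under edge privacy, with instance-based noise that is both efficiently computable and nearly as small as the Smooth Sensitivity. The usual example of a query with NP-hard Smooth Sensitivity is the number of $k$-triangles. We show that, under the Small-Set Expansion Hypothesis, $k$-triangles are the *only* 2-connected patterns for which such noise exists.

For $k$-triangles and any fixed $\rho>0$, we compute in polynomial time a $\beta$-smooth upper bound within a factor $1+\rho$ of the Smooth Sensitivity, on every $N$-vertex graph and for every $\beta\ge 1/N$. For every other 2-connected pattern, and for every connected pattern containing $K_4$ or a cycle of length at least five, the hypothesis implies that approximation within any constant factor is NP-hard. The lower bound extends to all efficient unbiased mechanisms, whatever the distribution of their noise.

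## 1 Introduction

### 1.1 Context and related work

An instance-based noise mechanism answers a query $f$ on a graph $G$ with $f(G)+Z_G$, where the scale of the centered noise $Z_G$ depends on $G$. Nissim, Raskhodnikova and Smith [12] proved that any $\beta$-smooth upper bound on the local sensitivity can set this scale, and that the smallest such bound is the Smooth Sensitivity $S^*_\beta$. They computed it in polynomial time for triangles. Karwa, Raskhodnikova, Smith and Yaroslavtsev [9] did the same for stars, and proved that the exact computation is NP-hard for 2-triangles.

Several methods avoid this computation. They include the second-order local sensitivity of [9], the ladder functions of Zhang et al. [17], and the algorithm of Canard and Olivier [4], which builds noise scales level by level from upper bounds on local sensitivities. The last one is proposed as a general substitute for Smooth Sensitivity, with $k$-triangles as its test case. The best general guarantee that we know is for the residual sensitivity of Dong and Yi [6]. It is computable in polynomial time for every pattern, but its guaranteed ratio to $S^*_\beta$ grows as $\beta$ decreases.

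The approach of [4] raises the following question.

> *For which patterns can one avoid computing the Smooth Sensitivity without losing accuracy? In particular, is success on $k$-triangles a sign that a general method exists?*

Exact NP-hardness does not answer it, since a curator would gladly accept one percent more noise. We are not aware of an earlier approximation scheme for the $k$-triangle case, or of a classification of patterns.

### 1.2 Details on our contributions

We settle the question for all 2-connected patterns, and for many others. Our lower bounds assume the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [13]. There are three results:

- we define a smooth upper bound by linear programming, for any pattern. For $k$-triangles it is within a factor $1+\rho$ of $S^*_\beta$, with no assumption on the graph (Theorem 7). A constant factor follows easily from the codegree estimates of [9, 17], whereas the factor $1$ is NP-hard for $k=2$;
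- we prove that no constant factor is achievable unless some block of the pattern is an edge or a $k$-triangle, and contains a copy of every other block (Theorem 11). For 2-connected patterns this gives a dichotomy: either every factor above $1$ is achievable, or no constant factor is (Corollary 12);
- we show that the same patterns are out of reach for all efficient unbiased mechanisms, including $(\epsilon,\delta)$-private ones (Theorem 16).

The algorithm uses the Sherali–Adams hierarchy [15] and rounding by conditioning [2, 16], in the information-theoretic form of [3]. Our addition is a use of codegrees which keeps the level of the hierarchy independent of $N$.

On the hardness side, SSEH was related to densest subgraph in [13] and to sparse PCA in [5]. Tuples of neighbors appear in the reduction of [11], and creating copies of a pattern by adding high-degree vertices is familiar from upper tail problems [8]. The new ingredients are a host graph in which all small patterns can be counted at once, and a reduction from a pattern to its blocks.

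### 1.3 Organization of the paper

Section 2 fixes definitions. Section 3 presents the algorithm, and Section 4 the hardness theorem. Section 5 draws the consequences for mechanisms and describes what remains open. The longer proofs are in the appendix.

## 2 Differential privacy for subgraph counts

### 2.1 Graphs and neighbors

Databases are simple graphs on $N$ vertices. We write $G\sim G'$ if they differ in one edge, and $G+F$ for $G$ with the set of pairs $F$ added.

**Definition 1** (see [7]) A mechanism $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if $\mathbb P(\mathcal A(G)\in R)\le e^\epsilon\,\mathbb P(\mathcal A(G')\in R)+\delta$ for all events $R$ and all $G\sim G'$.

A *pattern* is a fixed connected graph $H$ with $h\ge3$ vertices and $m$ edges. The query $f(G)$ is the number of copies of $H$ in $G$, not necessarily induced. An *embedding* is an injective map which sends edges to edges.

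### 2.2 Sensitivities of a count

Identify a graph with its vector $g=(g_e)$ of edge indicators. Let $p_{xy}(g)$ be the number of copies of $H$ in $g+xy$ which contain $xy$. This is a polynomial of degree $m-1$ with nonnegative coefficients. The local sensitivity, and its maximum over graphs at distance at most $t$, are therefore
$$LS(G)=\max_{x\ne y}p_{xy}(G),\qquad A_t(G)=\max_{|F|\le t}LS(G+F).$$
We write $A_t^H$ when the pattern has to be specified.

**Definition 2** ([12]) A function $S$ is a *$\beta$-smooth upper bound* if $S\ge LS$ and $S(G)\le e^\beta S(G')$ for $G\sim G'$. The smallest one is the *Smooth Sensitivity* $S^*_\beta(G)=\max_{t\ge0}e^{-\beta t}A_t(G)$.

We always take $\beta,\epsilon\le1$, and we leave aside the finite precision of real numbers. If $S$ is an $(\epsilon/10)$-smooth upper bound and $Z$ has density proportional to $1/(1+z^4)$, then $f(G)+10S(G)Z/\epsilon$ is $(\epsilon,0)$-differentially private [12]. The variable $Z$ has mean $0$ and variance $1$.

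**Lemma 3** *For integers $m\le s\le t$, we have $A_t\le (et/s)^mA_s$ and*
$$e^{-\beta s}A_s\le S^*_\beta\le\max\{1,(m/(\beta s))^m\}\,A_s .$$
*Moreover, $S^*_\beta$ can be computed exactly in time $N^{O(m/\beta)}$.*

**Proof** Let $F$ attain $A_t$. We may assume $|F|>s$. A random $s$-subset of $F$ contains any given set of at most $m$ edges of $F$ with probability at least $\binom sm/\binom tm$. Hence $A_t\le A_s\binom tm/\binom sm\le(et/s)^mA_s$. Maximizing $e^{-\beta t}(et/s)^m$ over $t$ gives the upper bound on $S^*_\beta$, and the lower bound holds by definition.

Taking $s=t-1$ gives $A_t\le\frac t{t-m}A_{t-1}\le e^\beta A_{t-1}$ for $t\ge m+m/\beta$. So it suffices to try all $F$ of size at most $m+m/\beta$. ■

The problem is thus easy for fixed $\beta$. We look for guarantees in which neither the ratio nor the exponent of the running time depends on $\beta$.

### 2.3 Blocks and $k$-triangles

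The *$k$-triangle* $T_k$ consists of an edge, called its base, and $k$ further vertices joined to both ends of the base. Thus $T_1$ is the triangle, and we put $T_0=K_2$. The *blocks* of a graph are its bridges and its maximal 2-connected subgraphs.

**Definition 4** Let $k(H)$ be the largest $k$ such that $T_k$ is a block of $H$, or $0$ if there is none. A block of $H$ is *light* if it is isomorphic to a subgraph of $T_{k(H)}$, and *heavy* otherwise.

A heavy block is always 2-connected, and is never a $k$-triangle.

### 2.4 Small-set expansion

For a regular graph $\Gamma$ on a set $V$ of $n$ vertices, let $P$ be its random walk operator. Inner products refer to the uniform probability measure.

**Hypothesis 5** (SSEH [13], see also [14]) For every $\eta>0$ there is $\mu>0$ such that it is NP-hard to distinguish between:

- YES: some $S_0\subset V$ of size $\mu n$ has $\langle 1_{S_0},P1_{S_0}\rangle\ge(1-\eta)\mu$;
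- NO: every $S_0\subset V$ of size $\mu n$ has $\langle 1_{S_0},P1_{S_0}\rangle\le\eta\mu$.

## 3 Nearly optimal noise for $k$-triangles

An arbitrary approximation of $S^*_\beta$ need not be smooth, so it cannot be used to calibrate noise. We use a relaxation which is smooth by construction.

### 3.1 A smooth bound from linear programming

Fix $r\ge m$. Given $G$ and $t$, put $\ell=t-\sum_{e\notin G}g_e$. Consider linear functionals $\tilde{\mathbb E}$ on the polynomials of degree at most $r$ in the Boolean variables $g_e$. Call such a functional *feasible* if $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}$ is nonnegative on every product of at most $r$ factors taken among $g_e$, $1-g_e$ and $\ell$. Define
$$U_t(G)=\max_{x\ne y}\ \max_{\tilde{\mathbb E}\text{ feasible}}\tilde{\mathbb E}\,p_{xy},\qquad S^{(r)}_\beta(G)=\max_{t\ge0}e^{-\beta t}U_t(G).$$
Each inner maximum is a linear program of size $N^{O(r)}$. Every monomial has value in $[0,1]$, so $U_t$ is at most the global sensitivity, with equality for $t\ge\binom N2$. Hence $S^{(r)}_\beta$ is computable in polynomial time.

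> **Algorithm 1** (with constants $r$ and $\beta_0$)
> **Input:** graph $G$, privacy parameter $\epsilon$
> **Output:** private estimate of $f(G)$
> 1. set $\beta=\epsilon/10$
> 2. **if** $\beta>\beta_0$, compute $S=S^*_\beta(G)$ by Lemma 3
> 3. **else** compute $S=S^{(r)}_\beta(G)$
> 4. **return** $f(G)+10SZ/\epsilon$

**Proposition 6** *For every pattern, $S^{(r)}_\beta$ is a $\beta$-smooth upper bound. Hence Algorithm 1 is $(\epsilon,0)$-differentially private.*

**Proof** Evaluation at $G$ is feasible, so $U_0(G)\ge LS(G)$. Let $G'$ differ from $G$ at $e$. The polynomial $\ell$ of $(G',t+1)$ equals that of $(G,t)$ plus $1-g_e$ or $1+g_e$. Expanding products, we see that a functional feasible for $(G,t)$ is feasible for $(G',t+1)$. Therefore $U_t(G)\le U_{t+1}(G')$, which gives smoothness. ■

### 3.2 The bound is nearly exact for $k$-triangles

The case $k=1$ is solved exactly in [12].

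**Theorem 7** *Let $H=T_k$ with $k\ge2$, and let $\rho>0$. There are $r$ and $\beta_0>0$, depending only on $k$ and $\rho$, such that*
$$S^{(r)}_\beta(G)\le(1+\rho)\,S^*_\beta(G)$$
*for every graph $G$ on $N\ge k+2$ vertices and every $\beta\in[1/N,\beta_0]$. So for all $\beta\in[1/N,1]$, a $\beta$-smooth upper bound within a factor $1+\rho$ of $S^*_\beta$ is computable in polynomial time.*

**Sketch of proof 8** The full proof is in Appendix 6.1. Only the new edges at $x$ and $y$ matter, and a feasible functional lets us sample their other endpoints. In general, making such samples nearly independent requires conditioning on about $\log N$ of them. Here, a constant number of samples confines the relevant endpoints to a few common neighborhoods, which are small. Constantly many further samples then suffice, and we can round the vertices independently. ■

**Remark 9**

- For $\beta<1/N$ the ratio is still bounded in terms of $k$. Indeed $S^{(r)}_\beta=O(N^k)$, while $S^*_\beta\ge S^*_{1/N}=\Omega(N^k)$ by (1) in the appendix.
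- The simplified bound for 2-triangles in [4, Example 23] depends only on the number of edges. Any such upper bound is $\Omega(N^2)$ on the $N$-cycle, whereas ours is $O(\beta^{-2})$ there.

## 4 Patterns with a heavy block

### 4.1 The dichotomy

**Definition 10** A pattern is *inapproximable* if the following problem is NP-hard for all constants $K\ge1$ and $c>0$. Given an $N$-vertex graph $G$, an integer $s\in[m,N^c]$ and $\Theta>0$, distinguish $A_s(G)\ge\Theta$ from $A_s(G)\le\Theta/K$.

By Lemma 3, we have $e^{-1}A_s\le S^*_{1/s}\le m^mA_s$. For such a pattern it is therefore NP-hard to approximate $S^*_\beta$ within any constant, even when $\beta\ge N^{-c}$ and no smoothness is required.

**Theorem 11** *Under SSEH, every pattern with a heavy block is inapproximable.*

**Corollary 12** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$, and let $\beta$ range over $[1/N,1]$.*

1. *Let $H$ be 2-connected. If $H$ is a $k$-triangle, there are polynomial-time $\beta$-smooth upper bounds within any fixed factor $1+\rho$ of $S^*_\beta$. Otherwise, there is none within any constant factor.*
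2. *No constant factor is achievable for a pattern which contains $K_4$ or a cycle of length at least five, or for a triangle-free pattern which is not a tree.*

**Proof** The positive part is Section 3. A 2-connected pattern other than a $k$-triangle is itself a heavy block. A copy of $K_4$ or of a cycle of length at least five lies in one block and has no vertex cover of size two. Since $T_k$ has such a cover, that block is heavy. Finally, a triangle-free pattern has $k(H)=0$, so each of its blocks containing a cycle is heavy. ■

### 4.2 One host graph for all patterns

Fix an integer $L\ge2h$, put $\eta=1/(144L^2)$, and take $\mu$ from Hypothesis 5. Let $\Gamma$ be a $d$-regular instance, and let $v[j]$ be the $j$-th neighbor of $v$. In this section and in Appendices 6.2 and 6.3, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $H$, unless stated otherwise. The notation $o(\cdot)$ refers to $n\to\infty$ with $H,L,\mu$ fixed, and we may assume that $n$ is large.

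The host graph $G$ has vertex set
$$\Lambda=V\times[d]^L\times[n]^L,\qquad N=|\Lambda|.$$
A vertex $\omega=(v,j_1,\dots,j_L,r_1,\dots,r_L)$ carries $L$ *labels* $\lambda_i(\omega)=(v[j_i],r_i)$. Distinct vertices $\omega,\omega'$ are adjacent if $\lambda_i(\omega)=\lambda_i(\omega')$ for some $i$. The budget is $s=2\mu N$. We write $G^+$ for $G$ together with any number of isolated vertices.

Let $uv$ be an edge of a connected graph $B$. A vertex of $B-u-v$ is *marked* if it is adjacent to $u$ or $v$. Every component of $B-u-v$ has a marked vertex. We call $uv$ *linked* if some component has at least two.

**Lemma 13** *Let $B$ be connected with $3\le|B|\le h$ vertices, and let $uv$ be an edge of $B$. Let $X(x,y,F)$ count the embeddings of $B$ in $G^++F+xy$ with $u\mapsto x$ and $v\mapsto y$. There is an efficiently computable number $\Theta_{B,uv}$, with $N^{|B|-3}=o(\Theta_{B,uv})$, such that:*

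1. *in the YES case, for all $x\ne y$ there is a set $F$ of at most $s$ pairs joining $\{x,y\}$ to $\Lambda$ with $X(x,y,F)=\Omega(\Theta_{B,uv})$;*
2. *in both cases, $X(x,y,F)=O(\Theta_{B,uv})$ whenever $|F|\le s$;*
3. *in the NO case, if $uv$ is linked, then $X(x,y,F)=O(\Theta_{B,uv}/L)$ whenever $|F|\le s$.*

The proof is in Appendix 6.2. The best use of the budget is to join $x$ and $y$ to a set $S$. For a component with one marked vertex, only the size of $S$ matters. A component with two marked vertices needs walks which start and end in $S$, and so it detects expansion. The next claim explains the special role of $k$-triangles.

**Claim 14** *If a 2-connected graph $B$ has an edge $uv$ which is not linked, then $B$ is a $k$-triangle.*

**Proof** Each component of $B-u-v$ has a single marked vertex $w$. The component equals $\{w\}$, as otherwise $w$ would be a cut vertex. Since $w$ has degree at least two, it is adjacent to both $u$ and $v$. ■

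### 4.3 From blocks to patterns

Lemma 13 cannot be applied directly to a general pattern, because an edge which is not linked may dominate the sensitivity. We enlarge the host so that the dominating edge lies in a heavy block.

Put $k=k(H)$, and let $W\ge N^{h+1}$ be an integer. We build $\widehat G$ from $G$ in $h$ rounds. The first round treats the vertices of $G$, and each later round treats the vertices created in the previous one. At each treated vertex we glue:

- $W$ new copies of $K_h$;
- for each vertex $z$ of $T_k$, $W^2$ new copies of $T_k$, attached by $z$.

The glued copies are called *cells*. Give weight $1$ to the heavy blocks of $H$ and weight $2$ to its light blocks, and let $\sigma$ be the total weight.

**Lemma 15** *Suppose that $H$ has a heavy block. With maxima taken over the heavy blocks $B$, and on the right also over $G^+$,*
$$\Omega\Big(\max_B A^B_s(G)\Big)\ \le\ \frac{A^H_s(\widehat G)}{W^{\sigma-1}}\ \le\ O\Big(1+\max_{B,\,G^+}A^B_s(G^+)\Big).$$

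This is also proved in Appendix 6.2.

**Proof of Theorem 11** Let $\Theta_0$ be the largest $\Theta_{B,uv}$ over heavy blocks $B$ and their edges $uv$. It tends to infinity with $n$. By Claim 14, all these edges are linked. Moreover, $A^B_s$ is within a constant factor of the maximum of $X(x,y,F)$ over $uv$, $x$, $y$ and $|F|\le s$.

By Lemmas 13 and 15, $A^H_s(\widehat G)$ is thus $\Omega(W^{\sigma-1}\Theta_0)$ in the YES case and $O(W^{\sigma-1}\Theta_0/L)$ in the NO case. The implied constants do not depend on $L$, so the gap exceeds $K$ for large $L$. Take for $W$ a large enough fixed power of $N$. Then $\widehat G$ has polynomial size and $s\le|\widehat G|^c$. ■

## 5 Consequences for instance-based noise

### 5.1 Unbiased mechanisms

A mechanism might try to escape Theorem 11 by never computing a noise scale. Call a mechanism with input $(G,\epsilon)$ *nearly optimal* if, for some constant $K$, its noise $Z_G=\mathcal A(G)-f(G)$ satisfies
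$$\mathbb EZ_G=0,\qquad(\mathbb EZ_G^2)^{1/2}\le K\,S^*_\epsilon(G)/\epsilon\qquad\text{for all }G,\epsilon .$$
By Lemma 3, $S^*_{\epsilon/10}=O(S^*_\epsilon)$. Hence the mechanism of [12] is nearly optimal for every pattern if time is unlimited. By Theorem 7 and Remark 9, Algorithm 1 is nearly optimal for $k$-triangles.

**Theorem 16** *Let $H$ be inapproximable. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no polynomial-time $(\epsilon,\epsilon^2/N)$-differentially private mechanism is nearly optimal. So, under SSEH and $\mathrm{NP}\not\subset\mathrm{BPP}$, a 2-connected pattern has such a mechanism if and only if it is a $k$-triangle.*

The proof, in Appendix 6.3, uses a two-point argument of the kind found in [1, 6].

**Remark 17** Theorem 14 of [4] allows Laplace scales $1/\lambda_G$ such that, for some $\alpha_G\in[0,1]$ and all $G'\sim G$,
$$\lambda_G\,LS(G)\le\alpha_G\epsilon,\qquad|1-\lambda_G/\lambda_{G'}|\le(1-\alpha_G)\beta,\qquad\text{where }\beta=\epsilon/\ln(1/\delta).$$
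These conditions make $\epsilon/\lambda$ a $\beta$-smooth upper bound. Conversely, $\lambda=\epsilon/(2S^*_{\ln(1+\beta/2)})$ satisfies them. The best allowed scale is thus of order $S^*_\beta/\epsilon$. For an inapproximable pattern, it is NP-hard to come within a constant of it, even for fixed $\epsilon$, when $\delta$ is part of the input.

### 5.2 Examples without heavy blocks

Theorem 11 has no converse. Both examples below assume SSEH.

**Example 18** The bowtie, made of two triangles sharing a vertex, is inapproximable. Its four edges at the shared vertex are linked, and formula (7) in the appendix gives them $\Theta_{H,uv}=N^3\mu^2L/n^2$. The other two edges have $\Theta_{H,uv}=N^3\mu L/n^4$, which is negligible in comparison. Lemma 13 gives the gap, and isolated vertices provide the padding required by Definition 10.

**Example 19** Every path with at least six edges is inapproximable (see Appendix 6.3). Stars, on the other hand, are solved exactly in [9]. So the list of blocks alone does not decide the remaining cases.

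### 5.3 A few remarks about the scope of the results

We have not classified the patterns which have a cut vertex and only light blocks. Trees are the first open case.

The lower bounds are conditional and use polynomially small $\beta$. Some decay of $\beta$ is necessary, by Lemma 3. They do not apply to biased mechanisms, such as those built from Lipschitz extensions [10].

Finally, the exponent in the running time of Algorithm 1 is large. Theorem 7 shows what polynomial time allows, and does not give a practical implementation.

## 6 Appendix

### 6.1 Proof for $k$-triangles

**Proof of Theorem 7** Implied constants depend only on $k$. Let $a$ be the largest number of common neighbors of two distinct vertices of $G$, and let $j=\lceil1/\beta\rceil+k$. With at most $2j$ new edges, some pair gets $\min(a+j,N-2)$ common neighbors. This number is at least $k$, and it is at least $(a+1/\beta)/6$ because $\beta\ge1/N$. Using that pair as a base, and noting that $\beta j\le k+2$, we obtain
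$$(a+1/\beta)^k=O(S^*_\beta(G)).\tag{1}$$

Fix $t$, a pair $xy$ and a feasible $\tilde{\mathbb E}$. Put $b=a+t+1/\beta$, and let $q\ge2$ be an integer to be chosen later. The letters $z,w$ denote vertices other than $x,y$, and $\mathcal N(\cdot)$ denotes $G$-neighborhoods among these vertices.

Write $p\preceq p'$ if $p'-p$ is a nonnegative combination of products of $g_e$, $1-g_e$ and $\ell$. This relation is preserved under multiplication by any $p''\succeq0$. The number of factors used below is bounded in terms of $k$ and $q$, and we choose $r$ above that bound.

**Step 1: only new edges at $x$ and $y$ matter.** Let $\hat g_e=1$ for $e\in G$, and $\hat g_e=g_e$ otherwise. Put $\gamma_z=\hat g_{xz}\hat g_{yz}$. For any distinct vertices $u,u'$,
$$\sum_{w\ne u,u'}\hat g_{uw}\hat g_{u'w}\preceq a+t\le b.\tag{2}$$
Indeed, at most $a$ terms come from common neighbors in $G$, and each other term is $\preceq g_e$ for a different non-edge $e$.

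A copy of $T_k$ through $xy$ has base $xy$, $xz$ or $yz$ for some $z$. Hence, with $J$ ranging over sets of vertices other than $x,y$,
$$p_{xy}\preceq\sum_{|J|=k}\prod_{z\in J}\gamma_z+\sum_{u\in\{x,y\}}\sum_z\gamma_z\sum_{|J|=k-1,\ z\notin J}\ \prod_{w\in J}\hat g_{uw}\hat g_{zw}.$$
By (2), this gives
$$\tilde{\mathbb E}\,p_{xy}\le3b^k.\tag{3}$$
The terms containing a non-edge $zw$ sum to $\preceq4t\,b^{k-2}$: choose $u$ and the ordered pair $(z,w)$, and apply (2) to the rest of $J$. Therefore $p_{xy}\preceq Q+4b^{k-1}$, where
$$Q=\frac1{k!}\Big(\sum_z\gamma_z\Big)^k+\frac1{(k-1)!}\sum_{u\in\{x,y\}}\sum_z\gamma_z\Big(\sum_{w\in\mathcal N(z)}\hat g_{uw}\Big)^{k-1}.$$

**Step 2: an exchangeable sample.** Put $\pi(z)=\gamma_z/b$. For $u\in\{x,y\}$, put $\pi^u(w)=g_{uw}/b$ if $uw\notin G$, and $\pi^u(w)=0$ otherwise. In each of these three families, give a symbol $\bot$ the remaining weight, so that the weights sum to $1$. All weights are $\succeq0$, by (2) and the budget constraint.

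For a triple $X=(z,w^x,w^y)$, whose entries may be $\bot$, let $\Pi(X)=\pi(z)\pi^x(w^x)\pi^y(w^y)$. Let $\nu=q+qk+1$. The numbers $\tilde{\mathbb E}\prod_{i\le\nu}\Pi(X_i)$ are nonnegative and sum to $1$. They define an exchangeable probability distribution on $(X_1,\dots,X_\nu)$.

With $c^u(z)=|\mathcal N(u)\cap\mathcal N(z)|\le a$, define
$$\phi(X_1,\dots,X_k)=\frac1{k!}\prod_{j=1}^k1_{z_j\ne\bot}+\frac{1_{z_1\ne\bot}}{(k-1)!}\sum_{u\in\{x,y\}}\prod_{j=2}^k\Big(\frac{c^u(z_1)}b+1_{w^u_j\in\mathcal N(z_1)}\Big).$$
Then $0\le\phi=O(1)$, and summing over $X_1,\dots,X_k$ gives $\tilde{\mathbb E}Q=b^k\,\mathbb E\phi$.

**Step 3: confinement to a small set.** Let $D$ be the set of vertices $w$ with at least two distinct $G$-neighbors among $z_1,\dots,z_q$. Then $|D|\le q^2b/2$. We claim that, for distinct $i,j>q$,
$$\mathbb P\big(z_i\ne\bot,\ w_j^u\in\mathcal N(z_i)\setminus D\big)\le\frac2{q+1}+\frac{q^2}b.\tag{4}$$
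Two given samples among $z_1,\dots,z_q$ equal the same vertex with probability $\tilde{\mathbb E}\sum_z\gamma_z/b^2\le1/b$. If there is no such repetition, the event in (4) implies that $w^u_j$ is adjacent to $z_i$, and to $z_l$ for at most one other index $l\in\{1,\dots,q,i\}$. At most two of these $q+1$ indices can have this property at once, and they are exchangeable. This proves (4).

For $i>q$, form $Y_i$ from $X_i$ as follows: keep only the bit $1_{z_i\ne\bot}$ of the first entry, and replace each $w^u_i\notin D$ by $\bot$. Let $\phi'$ be $\phi$ with this replacement made in all its arguments except the first. Then $\phi'\le\phi$ pointwise. By (4), on any $k$ distinct indices above $q$,
$$\mathbb E\phi\le\mathbb E\phi'+O(1/q+q^2/b).$$

**Step 4: conditioning.** Put $\theta(w)=1/b$ for $w\in D$, and $\theta(\bot)=1$. Since $\pi^u(w)\preceq1/b$, each value $(\cdot,w,w')$ of $Y_\nu$ has probability at most $\theta(w)\theta(w')$, given any values of $X_1,\dots,X_{\nu-1}$. This dominating measure depends only on $X_{\le q}$, and its mass is $2(1+|D|/b)^2\le2q^4$. Mutual information is at most the expected relative entropy to any reference law, so
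$$I(Y_\nu;\,X_{q+1},\dots,X_{\nu-1}\mid X_{\le q})\le\ln(2q^4).$$

Split these $qk$ variables into $q$ consecutive groups. By the chain rule, some $i\ge q$ with $i+k<\nu$ satisfies
$$I(Y_\nu;\,X_{i+1},\dots,X_{i+k}\mid X_{\le i})\le\ln(2q^4)/q.$$
By exchangeability, the same bound holds for $I(Y_{i+j};X_{i+1},\dots,X_{i+j-1}\mid X_{\le i})$ when $2\le j\le k$.

Sum over $j$ and apply Pinsker's inequality. Given $X_{\le i}$, the law of $(X_{i+1},Y_{i+2},\dots,Y_{i+k})$ is on average within total variation $O(\sqrt{\ln q/q})$ of the product of its marginals. Let $\phi^{\rm ind}$ be $\phi$ evaluated on $k$ independent draws from the law of $X_{i+1}$ given $X_{\le i}$. Since $\phi'\le\phi$,
$$\mathbb E\phi\le\mathbb E\phi^{\rm ind}+O\big(\sqrt{\ln q/q}+q^2/b\big).$$

**Step 5: rounding.** Fix a value $\xi$ of $X_{\le i}$ with positive probability, and let
$$\tilde{\mathbb E}_\xi\,p=\tilde{\mathbb E}\Big[p\prod_{j\le i}\Pi(\xi_j)\Big]\Big/\,\mathbb P(\xi).$$
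Then $b^k\,\mathbb E[\phi^{\rm ind}\mid\xi]$ is the number $\bar Q$ obtained from $Q$ by replacing each $\gamma_z$ and each $\hat g_{uw}$ by its value under $\tilde{\mathbb E}_\xi$.

For each $z$, the functional $\tilde{\mathbb E}_\xi$ defines a probability distribution on $(\hat g_{xz},\hat g_{yz})$. Sample these pairs independently over $z$, and add the resulting edges to $G$ to get $G'$. Then $\mathbb E\,p_{xy}(G')$ is the sum of the terms of $\bar Q$ with no repeated vertex. By (2), the other terms sum to $O(b^{k-1})$.

The number $M$ of added edges is a sum of independent variables in $[0,2]$, and $\mathbb EM\le t$. For $\beta\le1/2$, convexity gives
$$\mathbb Ee^{\beta M}\le\exp\big(t(e^{2\beta}-1)/2\big)\le e^{\beta t+2\beta^2t}.$$
As $p_{xy}(G')\le e^{\beta M}S^*_\beta(G)$, we get $\bar Q\le e^{\beta t+2\beta^2t}S^*_\beta(G)+O(b^{k-1})$. Averaging over $\xi$, combining Steps 1 to 4 and using $1/b\le\beta$,
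$$U_t(G)\le e^{\beta t+2\beta^2t}S^*_\beta(G)+O\big(\sqrt{\ln q/q}+q^2\beta\big)\,b^k.\tag{5}$$

**Step 6: choice of constants.** By (1), $b^k=O((1+\beta t)^kS^*_\beta(G))$. So by (3), there is $u_0=u_0(k)$ such that $e^{-\beta t}U_t(G)\le S^*_\beta(G)$ whenever $\beta t\ge u_0$. For $\beta t<u_0$, inequality (5) gives
$$e^{-\beta t}U_t(G)\le\Big(e^{2\beta u_0}+O\big(\sqrt{\ln q/q}+q^2\beta\big)\Big)S^*_\beta(G).$$
Choosing $q$ large and then $\beta_0$ small makes this factor at most $1+\rho$. ■

### 6.2 Proofs for the host graph

**Proof of Lemma 13**

**Step 1: counting one component.** Let $C$ be a component of $B-u-v$, with $c$ vertices, and let $S\subset\Lambda$. Choose independent uniform points $\omega_a\in\Lambda$ for $a\in C$. Let $\tau_C(S)$ be the probability that the ends of every edge of $C$ agree in some label $\lambda_i$, and that all marked vertices land in $S$.

Fix a spanning tree of $C$. For a coloring $\chi:E(C)\to[L]$, let $\mathcal E_\chi$ be the event that the ends of each edge $e$ agree in $\lambda_{\chi(e)}$. Call $\chi$ *good* if every fundamental cycle of the tree is monochromatic. Let $\kappa(C)\ge1$ be the number of good colorings. The set of good colorings is invariant under permutations of the colors.

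Since $\Gamma$ is regular, each label is uniform on $n^2$ values. So the constraints on the tree edges hold with probability exactly $n^{-2(c-1)}$. Given these constraints, $(\omega_a)$ is a tree-indexed Markov chain with uniform marginals. Its transition along an edge of color $i$ is the orthogonal projection $E_i=\mathbb E[\,\cdot\mid\lambda_i]$. Two vertices which are not joined by a tree path of color $i$ have independent coordinates $r_i$, so they agree in $\lambda_i$ with probability at most $1/n$.

For a good coloring, the tree constraints imply all the others. A coloring which is not good requires an additional agreement of the kind just described. So does $\mathcal E_\chi\cap\mathcal E_{\chi'}$ for distinct good colorings, because they differ on a tree edge. The Bonferroni inequalities now give, uniformly in $S$,
$$\tau_C(S)=\kappa(C)\,n^{-2(c-1)}\big(\psi_C(S)+o(1)\big).\tag{6}$$
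Here $\psi_C(S)$ is the average, over good $\chi$, of the probability that all marked vertices land in $S$ given $\mathcal E_\chi$. Clearly $\psi_C(S)\le|S|/N$.

**Step 2: the YES case.** Let $S$ consist of the points whose first coordinate is in $S_0$, so that $|S|=\mu N$. Along a tree edge, this coordinate makes two steps of the walk on $\Gamma$. It starts in $S_0$ and ends outside with probability at most $2\eta\mu$. A union bound over the tree gives $\psi_C(S)\ge\mu(1-2h\eta)\ge\mu/2$.

**Step 3: the NO case.** We first show that $\langle\varphi,P\varphi'\rangle\le144\eta\mu$ for all $\varphi,\varphi':V\to[0,1]$ of mean at most $4\mu$. By bilinearity, it suffices to consider indicators of sets of size at most $4\mu n$. Cut each set into at most $12$ pieces of size at most $\mu n/2$. Any two pieces lie together in a set of size $\mu n$, and so contribute at most $\eta\mu$.

Now let $|S|\le4\mu N$. The function $E_i1_S$ depends only on $\lambda_i$. Averaging it over $r_i$ gives a function $\varphi_i:V\to[0,1]$ of mean at most $4\mu$. Different labels are independent given the first coordinate of $\omega$. So for $i\ne j$,
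$$\langle E_i1_S,E_j1_S\rangle=\langle P\varphi_i,P\varphi_j\rangle\le144\eta\mu=\mu/L^2,$$
by the previous paragraph applied to $P\varphi_i$ and $\varphi_j$.

Put $\Sigma=\sum_i\|E_i1_S\|^2=\langle1_S,\sum_iE_i1_S\rangle$. By Cauchy–Schwarz, $\Sigma^2\le4\mu(\Sigma+\mu)$, and hence $\Sigma\le5\mu$.

Suppose that $C$ has two marked vertices, and let $i_1,\dots,i_l$ be the colors on the tree path between them. Given $\mathcal E_\chi$, both land in $S$ with probability
$$\langle1_S,E_{i_1}\cdots E_{i_l}1_S\rangle\le\tfrac12\big(\|E_{i_1}1_S\|^2+\|E_{i_l}1_S\|^2\big).$$
For a uniformly chosen good coloring, each of $i_1$ and $i_l$ is uniform on $[L]$. Therefore $\psi_C(S)\le\Sigma/L\le5\mu/L$.

**Step 4: counting embeddings.** With the product taken over the components of $B-u-v$, define
$$\Theta_{B,uv}=N^{|B|-2}\prod_C\mu\,\kappa(C)\,n^{-2(|C|-1)}.\tag{7}$$
Since $N\ge n^{2h+1}$, we have $N^{|B|-3}=o(\Theta_{B,uv})$.

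For item 1, join $x$ and $y$ to the set $S$ of Step 2. Only $O(N^{|B|-3})$ maps from $B-u-v$ to $\Lambda$ are non-injective or meet $\{x,y\}$. So $X(x,y,F)\ge N^{|B|-2}\prod_C\tau_C(S)-O(N^{|B|-3})$, and (6) concludes.

For items 2 and 3, note that $G^++F$ has $O(N)$ non-isolated vertices. Hence $O(sN^{|B|-4})=O(N^{|B|-3})$ embeddings send an edge of $B-u-v$ into $F$. The others send all edges of $B-u-v$ into $G$. They also send all marked vertices into the set $S$ of vertices outside $\{x,y\}$ which are adjacent to $x$ or $y$ in $G^++F$.

Degrees in $G$ are at most $LN/n^2\le\mu N$, so $|S|\le4\mu N$. A one-vertex component thus has at most $4\mu N$ images. A larger component $C$ lands in $\Lambda$, and has at most $N^{|C|}\tau_C(S\cap\Lambda)$ images. Multiplying and using (6) gives item 2. If $uv$ is linked, Step 3 saves a factor $\Omega(L)$ on one component, which gives item 3. ■

**Proof of Lemma 15** Starting from any block $B_0$, the blocks of $H$ can be ordered so that each later block meets the union of the earlier ones in exactly one vertex. There are fewer than $h$ blocks.

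*Lower bound.* Let $B_0$ be heavy, and let $F$ and $xy$ attain $A_s^{B_0}(G)$. Extend each embedding of $B_0$ through $xy$ block by block, placing each new block in an unused cell glued at the image of its attachment vertex. There are at least $W-h$ choices for a heavy block, and at least $W^2-h$ for a light one. This gives $\Omega(W^{\sigma-1})$ extensions.

*Upper bound.* Fix a pair $xy$ and a set $F$ of at most $s$ pairs in $\widehat G$. Call a cell *touched* if an endpoint of $F\cup\{xy\}$ was created in it or in one of its descendants. At most $(2s+2)h$ cells are touched.

Let $G^\circ$ be the union of $G$, $F$, $xy$ and the touched cells. It has $O(N)$ vertices, and it arises from some $G^+$ by adding $O(s)$ edges. Each untouched cell is a block of $\widehat G+F+xy$. So an embedding sends each block of $H$ either into $G^\circ$ or into a single untouched cell.

Consider the embeddings whose image contains the edge $xy$, and let $B_0$ be the block covering that edge. It is sent into $G^\circ$. Any block has $O(N^h)=O(W)$ embeddings in $G^\circ$, and a heavy block does not fit in a copy of $T_k$. Given the image of its attachment vertex, a later block therefore has $O(W)$ embeddings if it is heavy, and $O(W^2)$ if it is light.

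If $B_0$ is light, the total is $O(W)\cdot O(W^{\sigma-2})=O(W^{\sigma-1})$. If $B_0$ is heavy, it has $O(A^{B_0}_{O(s)}(G^+))$ embeddings through $xy$, which is $O(A^{B_0}_s(G^+))$ by Lemma 3. Each of them has $O(W^{\sigma-1})$ extensions. ■

### 6.3 Proofs for Theorem 16 and Example 19

**Proof of Theorem 16** Suppose that $\mathcal A$ is such a mechanism, with constant $K$. Given $G$ and $s\ge m$, put $\epsilon=1/s$, $\delta=\epsilon^2/N$ and $\Delta=A_s(G)$. We may assume that $N$ is large, and we show how to approximate $\Delta$.

There are neighbors $G_1,G_2$, within distance $s+1$ of $G$, such that $f(G_2)-f(G_1)=\Delta$ and $|f(G_i)-f(G)|\le(s+1)\Delta$. Put $Y_i=\mathcal A(G_i)-f(G)$. By smoothness and Lemma 3, $S^*_\epsilon(G_i)\le e^2m^m\Delta$. So $Y_1$, $Y_2$ and $Z_G$ all have $L^2$ norm at most $K_1s\Delta$, where $K_1=2+Ke^2m^m$.

Suppose that $\mathbb P(Y\in R)\le e^{\epsilon'}\mathbb P(Y'\in R)+\delta'$ for all $R$. The excess of the law of $Y$ over $e^{\epsilon'}$ times the law of $Y'$ has mass at most $\delta'$. By Cauchy–Schwarz, every $\varphi\ge0$ then satisfies
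$$\mathbb E\varphi(Y)\le e^{\epsilon'}\mathbb E\varphi(Y')+\sqrt{\delta'}\,\|\varphi(Y)\|_2.\tag{8}$$
Apply (8) to the positive and negative parts of $Y_1$ and $Y_2$. Unbiasedness and $e^\epsilon-1\le2/s$ give
$$\Delta=\mathbb EY_2-\mathbb EY_1\le\frac2s\big(\mathbb E|Y_1|+\mathbb E|Y_2|\big)+\frac{2K_1\Delta}{\sqrt N}.$$
By group privacy, (8) also holds for $Y=Y_i$ and $Y'=Z_G$, with $\epsilon'=2$ and $\delta'=15/N$. Hence
$$\Delta\le\frac{4e^2}s\,\mathbb E|Z_G|+\frac{18K_1\Delta}{\sqrt N}.$$

For large $N$, it follows that $s\Delta/40\le\mathbb E|Z_G|\le K_1s\Delta$. We can sample $Z_G$ in polynomial time, since $f(G)$ is computable in polynomial time. By Chebyshev's inequality, the average of $|Z_G|$ over $O(K_1^2)$ runs is within $s\Delta/80$ of its mean with probability at least $2/3$. This approximates $\Delta$ within a constant factor, so $\mathrm{NP}\subset\mathrm{BPP}$. ■

**Details for Example 19** Let $H$ be the path with $j\ge6$ edges, and let $B$ be the cycle of length $j-2$. The edges of $B$ are linked and have a common value $\Theta_0=\Theta_{B,uv}$. Add to the host $G$ of Section 4.2 two disjoint stars with centers $c_1,c_2$ and $W$ leaves each, where $W\ge N^{j+1}$ is a large fixed power of $N$.

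Fix $xy$ and $|F|\le s$. Call a leaf of these stars *free* if it is not an endpoint of $F\cup\{xy\}$. Adding $F$ and $xy$ and deleting the free leaves gives a graph $G^\circ$ with $O(N)$ vertices, which arises from some $G^+$ by adding $O(s)$ edges.

A free leaf can only be an end of a copy of $H$. The copies with at most one free leaf number $O(WN^{j+1})=O(W^2)$. Every other copy through $xy$ extends a $c_1$–$c_2$ path of $G^\circ$ with $j-2$ edges passing through $xy$, and each such path has at most $W^2$ extensions.

If $xy$ avoids $c_1$ and $c_2$, there are $O(N^{j-5})=o(\Theta_0)$ such paths. Otherwise, say $x=c_1$. The rest of the path, together with the pair $yc_2$, is then a copy of $B$. In the NO case there are $O(\Theta_0/L)$ of these, by Lemmas 3 and 13. Thus $A^H_s=O(W^2\Theta_0/L)$.

In the YES case, apply item 1 of Lemma 13 to $c_2$ and any $y\in\Lambda$. The pair $c_1y$ then lies in $\Omega(W^2\Theta_0)$ copies of $H$. As $L$ is arbitrary, $H$ is inapproximable. ■
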